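# Tensor Trace Norm Learning Beyond the Ratio of the Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace norm of an order-$K$ tensor is intractable for $K\ge3$. Cheng, Yu, Zhang, Xing and Schuurmans showed that generalized conditional gradient, run with an $\alpha$-approximate spectral norm oracle, minimizes a trace norm regularized loss within a factor $1/\alpha$. For tensors of side $d$, the best published polynomial-time oracles make this factor of order $(d/\log d)^{(K-2)/2}$. We improve the guarantee in two ways.

First, for every nonnegative smooth convex loss, a change of basis in the oracle gives a factor and an iteration count that contain no dimension. They depend instead on the order and on a scale parameter of the problem.

Second, for smooth and strongly convex losses of bounded condition number, conditional gradient on an unfolding, followed by one singular value shrinkage, achieves a factor $O(d^{(K-2)/4})$ for even $K$ and $O(d^{(3K-5)/12})$ for odd $K$. Against tensors of a prescribed multilinear rank $r$, a further compression step replaces $d$ by $r$. This second result bounds the true trace norm of the output, but does not produce a rank-one decomposition attaining the bound.

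## 1 Introduction

Multiway data are often well described by a few rank-one tensors. A convex way to exploit this is to minimize

$$f(\mathcal W)=\ell(\mathcal W)+\lambda\,\kappa(\mathcal W),\qquad \mathcal W\in\mathbb R^{d_1\times\cdots\times d_K},\tag{1}$$

where $\ell\ge0$ is a smooth convex loss, $\lambda>0$, and $\kappa$ is the tensor trace norm. For $K\ge 3$, both $\kappa$ and its dual, the spectral norm, are NP-hard to compute [8, 13].

Cheng et al. [5, Theorem 1] addressed this with the generalized conditional gradient (GCG) algorithm. If each iteration approximates the spectral norm of the gradient within a ratio $\alpha$, then

$$f(\mathcal W_t)\le \frac{f(\mathcal W)}{\alpha}+\frac{2C}{t+3}\qquad\text{for all }\mathcal W.\tag{2}$$

Their proof bounds $C$ by a quantity containing $L\kappa(\mathcal W)^2/\alpha^2$, where $L$ is the smoothness constant. Multiplicative oracles were also analyzed by Bach [1] and by Yu, Zhang and Schuurmans [19], and in the sharper form of these results only the regularizer is inflated by $1/\alpha$.

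The slicing oracle of [5] has $\alpha=\prod_{k\ge3}d_k^{-1/2}$. The best published polynomial-time ratio that we know of gains a factor of order $\sqrt{\log d_k}$ in each of these modes [12, 16]; see [10] for a recent account. Dimension-free additive approximations are available [2, 7], at a cost exponential in the inverse accuracy.

Our goal is a guarantee better than $1/\alpha$ at a comparable cost. The table lists the resulting factors for $d_k=d$ and fixed $K$. In it, $\gamma=\max\{1,L\kappa(\mathcal W)^2/f(\mathcal W)\}$ and $m$ is the modulus of strong convexity.

| | Loss (nonnegative, smooth) | Factor |
|---|---|---|
| [5], with the best published oracle | convex | $O((d/\log d)^{(K-2)/2})$ |
| Theorem 1, after $\gamma^2$ iterations | convex | $(4K+10)\,\gamma^{1-2/K}$ |
| Corollary 1, even $K$, after $\gamma$ iterations | strongly convex | $36\sqrt{L/m}\;d^{(K-2)/4}$ |
| Corollary 1, odd $K$, after $\gamma$ iterations | strongly convex | $36\sqrt{L/m}\;d^{(3K-5)/12}$ |

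For bounded $L/m$, the exponent of $d$ thus drops from $1/2$ to $1/3$ at order three, and is halved at every even order. Corollary 1 follows from Theorem 2, which also covers undersampled least squares under a restricted isometry assumption.

The main new ingredient is Lemma 3. The nuclear norm of a square unfolding can underestimate $\kappa$ by a factor of order $d^{(K-2)/2}$. After singular value shrinkage, however, this full distortion multiplies only a term that is quadratic in the distance to the comparator.

We do not improve the worst-case ratio for the spectral norm itself. For a loss without curvature and with very large $\gamma$, our factor is still $1/\alpha$.

## 2 Matricization

Let $K\ge3$ and $d_1\ge\cdots\ge d_K$. An *atom* is a tensor product of $K$ unit vectors. The trace norm $\kappa(\mathcal W)$ is the least total weight of a nonnegative combination of atoms equal to $\mathcal W$. The spectral norm $\|\mathcal G\|_{\rm sp}$ is the largest inner product of $\mathcal G$ with an atom. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the operator and nuclear norms.

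We write $\mathcal W_{(k)}$ for the mode-$k$ unfolding and $\times_k$ for mode-$k$ multiplication. For a proper nonempty set $S$ of modes, $\mathcal W_{(S)}$ is the unfolding whose rows are indexed by the modes in $S$, and $\|\mathcal W\|_S:=\|\mathcal W_{(S)}\|_*$. An atom unfolds to a rank-one matrix of norm one, so

$$\|\mathcal W\|_{\mathsf F}\le\|\mathcal W\|_S\le\kappa(\mathcal W).\tag{3}$$

Multiplying a mode by a matrix of operator norm at most one increases none of these three norms.

For an integer $r\ge1$, put

$$r_k=\min\{d_k,r\},\qquad a_r=\prod_{k\ge3}\sqrt{r_k},\qquad \mathrm{tail}_r(\mathcal W)^2=\sum_{k\ge3}\sum_{i>r}\sigma_i(\mathcal W_{(k)})^2 .$$

From now on $\alpha:=\prod_{k\ge3}d_k^{-1/2}$. Thus $a_r\le r^{(K-2)/2}$, and $a_r=1/\alpha$ once $r\ge d_3$. The tail vanishes when $\mathcal W$ has multilinear rank at most $r$. In general, (3) and $\sum_{i>r}\sigma_i^2\le\sigma_{r+1}\sum_i\sigma_i$ give $\mathrm{tail}_r(\mathcal W)^2\le (K-2)\kappa(\mathcal W)^2/r$.

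We call $\ell$ *$L$-smooth*, with $L>0$, if

$$\ell(\mathcal U)\le\ell(\mathcal V)+\langle\nabla\ell(\mathcal V),\mathcal U-\mathcal V\rangle+\tfrac L2\|\mathcal U-\mathcal V\|_{\mathsf F}^2\qquad\text{for all }\mathcal U,\mathcal V.\tag{4}$$

When $\ell\ge0$, choosing $\mathcal U=\mathcal V-\nabla\ell(\mathcal V)/L$ yields

$$\|\nabla\ell(\mathcal V)\|_{\mathsf F}^2\le2L\,\ell(\mathcal V).\tag{5}$$

Singular value decompositions and line searches are taken to be exact throughout.

## 3 Approximating Tensor Spectral Norm

The oracle of [5] examines the matrix slices of a tensor in the standard basis. We examine them in the basis of the higher-order SVD [6].

Given $\mathcal G$ and $k\ge3$, let $\mathbf q^k_1,\dots,\mathbf q^k_{d_k}$ be orthonormal eigenvectors of $\mathcal G_{(k)}\mathcal G_{(k)}^\top$, ordered by decreasing eigenvalue. For $i=(i_3,\dots,i_K)$, let $G_i\in\mathbb R^{d_1\times d_2}$ be the contraction of $\mathcal G$ with $\mathbf q^3_{i_3},\dots,\mathbf q^K_{i_K}$. Choose $i$ maximizing $\|G_i\|_2$, take a top singular pair $(\mathbf u,\mathbf v)$ of $G_i$, and return the atom

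$$\mathcal Z=\mathbf u\otimes\mathbf v\otimes\mathbf q^3_{i_3}\otimes\cdots\otimes\mathbf q^K_{i_K}.$$

This single atom is good at every scale $r$. The truncation in the proof is the standard one behind the additive schemes of [2, 7].

**Lemma 1.** *For every integer $r\ge1$,*

$$\|\mathcal G\|_{\rm sp}\le a_r\langle\mathcal Z,\mathcal G\rangle+\sqrt{(K-2)/r}\;\|\mathcal G\|_{\mathsf F}.$$

*The last term can be dropped if $r\ge d_3$.*

*Proof.* Let $\mathcal X$ be an atom, and let $P_k$ project mode $k$ onto the span of $\mathbf q^k_1,\dots,\mathbf q^k_{r_k}$. Then

$$\mathcal X=P_3\cdots P_K\mathcal X+\sum_{k\ge3}\mathcal X_k,\qquad \mathcal X_k=P_3\cdots P_{k-1}(I-P_k)\mathcal X,$$

and the terms on the right are mutually orthogonal.

The first term contributes $\sum_ic_i\,\mathbf x_1^\top G_i\mathbf x_2$ to $\langle\mathcal G,\mathcal X\rangle$, where $\mathbf x_1,\mathbf x_2$ are the first two factors of $\mathcal X$. The sum has $a_r^2$ terms and $\sum_ic_i^2\le1$, so it is at most $a_r\max_i\|G_i\|_2=a_r\langle\mathcal Z,\mathcal G\rangle$.

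Each $\mathcal X_k$ is a rank-one tensor whose $k$-th factor is orthogonal to the top $r_k$ left singular vectors of $\mathcal G_{(k)}$. Hence $\langle\mathcal G,\mathcal X_k\rangle\le r^{-1/2}\|\mathcal G\|_{\mathsf F}\|\mathcal X_k\|_{\mathsf F}$. Finally, $\sum_k\|\mathcal X_k\|_{\mathsf F}\le\sqrt{K-2}$, and every $\mathcal X_k$ vanishes if $r\ge d_3$. □

## 4 Generalized Conditional Gradient

Let $\Omega$ be a norm with $\Omega\ge\|\cdot\|_{\mathsf F}$, and let $\Omega^\circ$ be its dual. We use GCG with a two-variable line search, which goes back to [20] and to greedy algorithms with free relaxation [17].

**GCG.** Start from $\mathcal W_0=0$ and $\omega_0=0$. At iteration $t$:

1. Set $\mathcal G_t=-\nabla\ell(\mathcal W_t)$, and obtain from the oracle a tensor $\mathcal Z_t$ with $\Omega(\mathcal Z_t)\le1$.
2. Choose $p,q\ge0$ minimizing $\ell(p\mathcal W_t+q\mathcal Z_t)+\lambda(p\omega_t+q)$.
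3. Set $\mathcal W_{t+1}=p\mathcal W_t+q\mathcal Z_t$ and $\omega_{t+1}=p\omega_t+q$.

By induction $\Omega(\mathcal W_t)\le\omega_t$, and the minimum in step 2 exists because $\ell\ge0$ and $\lambda>0$.

### 4.1 A guarantee free of the dimensions

The error term in Lemma 1 is proportional to the norm of the gradient. By (5), it can be charged to the loss.

**Lemma 2.** *Let $\ell\ge0$ be convex and $L$-smooth. Suppose that for some $a>0$ and $\epsilon\ge0$, every iteration satisfies*

$$\Omega^\circ(\mathcal G_t)\le a\langle\mathcal Z_t,\mathcal G_t\rangle+\epsilon\|\mathcal G_t\|_{\mathsf F}.$$

*Put $c=1$ if $\epsilon=0$, and $c=2$ otherwise. Then for all $t\ge1$ and all $\mathcal W$, with $s=\Omega(\mathcal W)$,*

$$\ell(\mathcal W_t)+\lambda\omega_t\le c\left(\ell(\mathcal W)+\lambda as+L\epsilon^2s^2\right)+\frac{2c^2La^2s^2}{t}.$$

The case $\epsilon=0$ is a form of the known guarantees [1, 19].

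**Theorem 1.** *Let $\ell\ge0$ be convex and $L$-smooth, and run GCG with $\Omega=\kappa$ and the oracle of Section 3. Then $\mathcal W_t$ is an explicit combination of at most $t$ atoms. For all $\mathcal W$ and all integers $r,t\ge1$,*

$$f(\mathcal W_t)\le2\ell(\mathcal W)+2\lambda a_r\kappa(\mathcal W)+L\kappa(\mathcal W)^2\left(\frac{2(K-2)}{r}+\frac{8a_r^2}{t}\right),\tag{6}$$

$$f(\mathcal W_t)\le\ell(\mathcal W)+\frac{\lambda\kappa(\mathcal W)}{\alpha}+\frac{2L\kappa(\mathcal W)^2}{\alpha^2t}.\tag{7}$$

*In particular, if $f(\mathcal W)>0$ and $\gamma=\max\{1,L\kappa(\mathcal W)^2/f(\mathcal W)\}$, then*

$$f(\mathcal W_t)\le(4K+10)\,\gamma^{1-2/K}f(\mathcal W)\qquad\text{for all }t\ge\gamma^2.\tag{8}$$

The algorithm needs neither $r$ nor $\gamma$. Bound (7) recovers (2) for the slicing oracle, while (8) involves no dimension. For comparison, the zero tensor is only guaranteed a factor $O(\gamma)$, whereas (8) gives $O(\gamma^{1/3})$ at order three.

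All three bounds persist if $\mathcal Z_t$ is replaced by an atom having a larger inner product with $\mathcal G_t$. Taking the better of two atoms therefore also retains the guarantee of any other oracle.

### 4.2 Shrinking an unfolding

Fix a set $S$ containing exactly one of the modes $1$ and $2$, and fix $r\ge1$. Define

$$A=\prod_{k\in S,\,k\ge3}\sqrt{r_k},\qquad B=\prod_{k\notin S,\,k\ge3}\sqrt{r_k},$$

so that $AB=a_r$. Exchanging $S$ with its complement if necessary, assume $A\le B$.

Let $\mathsf S_\tau$ denote singular value shrinkage [3]. On a matrix it replaces each singular value $\sigma$ by $(\sigma-\tau)_+$, and on a tensor it acts through the $S$-unfolding.

**Lemma 3.** *Let $\mathcal Y,\mathcal W\in\mathbb R^{d_1\times d_2\times r_3\times\cdots\times r_K}$, $e=\|\mathcal Y-\mathcal W\|_{\mathsf F}$ and $\tau>0$. Then*

$$\kappa(\mathsf S_\tau(\mathcal Y))\le A\,\kappa(\mathcal W)+\frac{Be}{2}\sqrt{\frac{A\,\kappa(\mathcal W)}{\tau}}+\frac{AB\,e^2}{4\tau}.\tag{9}$$

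The usual comparison between $\kappa$ and an unfolding [14] would multiply $\kappa(\mathcal W)$ by $AB$. In (9), the factor $AB$ multiplies only $e^2/\tau$.

To use this, we need the loss to control distances. We call $\ell$ *$(\mu,M,\nu)$-conditioned*, where $M\ge\mu>0$ and $\nu\ge0$, if for all $\mathcal U,\mathcal V$ and $\Delta=\mathcal U-\mathcal V$,

$$\mu\|\Delta\|_{\mathsf F}^2\le\ell(\mathcal U)+\ell(\mathcal V)+\nu\|\Delta\|_S^2,\tag{10}$$

$$\ell(\mathcal U)\le2\ell(\mathcal V)+M\|\Delta\|_{\mathsf F}^2+\nu\|\Delta\|_S^2.\tag{11}$$

These are variants of restricted strong convexity and smoothness [15].

**Example 1** (Strongly convex losses). *Let $\ell\ge0$ be $L$-smooth and $m$-strongly convex. Strong convexity at the midpoint of $\mathcal U$ and $\mathcal V$ gives $0\le\frac12(\ell(\mathcal U)+\ell(\mathcal V))-\frac m8\|\Delta\|_{\mathsf F}^2$. Inequalities (4) and (5) give $\ell(\mathcal U)\le2\ell(\mathcal V)+L\|\Delta\|_{\mathsf F}^2$. Hence $\ell$ is $(m/4,L,0)$-conditioned.*

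**Example 2** (Undersampled least squares). *Let $\ell(\mathcal W)=\|\mathfrak X\mathcal W-\mathbf y\|_2^2$, where the linear map $\mathfrak X$ satisfies*

$$\tfrac12\|\Delta\|_{\mathsf F}^2\le\|\mathfrak X\Delta\|_2^2\le\tfrac32\|\Delta\|_{\mathsf F}^2\qquad\text{whenever }\operatorname{rank}\Delta_{(S)}\le R.$$

*For a square unfolding with all $d_k=d$, order $Rd^{K/2}$ normalized Gaussian measurements ensure this with high probability [4].*

*As in [4], split an arbitrary $\Delta$ into consecutive blocks $\Delta_0,\Delta_1,\dots$ of $R$ singular values of $\Delta_{(S)}$. Then $\sum_{j\ge1}\|\Delta_j\|_{\mathsf F}\le z:=\|\Delta\|_S/\sqrt R$, and therefore*

$$\|\mathfrak X\Delta\|_2\le\sqrt{3/2}\,(\|\Delta\|_{\mathsf F}+z),\qquad \|\Delta\|_{\mathsf F}\le\sqrt2\,\|\mathfrak X\Delta\|_2+(1+\sqrt3)z .$$

*Combine these with $\|\mathfrak X\Delta\|_2^2\le2\ell(\mathcal U)+2\ell(\mathcal V)$ and $\ell(\mathcal U)\le2\ell(\mathcal V)+2\|\mathfrak X\Delta\|_2^2$. It follows that $\ell$ is $(1/8,\,6,\,6/R)$-conditioned.*

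Our second algorithm runs GCG on a matrix problem, where the oracle is exact, and then corrects the result.

**GCG with shrinkage.** Put $\chi=M/\mu$, $\rho=\sqrt\chi\,(AB^2)^{1/3}$ and $\tau=\lambda\rho/M$.

1. Run $t$ iterations of GCG with $\Omega=\|\cdot\|_S$, taking $\mathcal Z_t$ from a top singular pair of $(\mathcal G_t)_{(S)}$. Call the result $\mathcal Y$.
2. For $k\ge3$, let the $r_k$ orthonormal columns of $Q_k$ be leading left singular vectors of $\mathcal Y_{(k)}$. Form $\mathcal Y'=\mathcal Y\times_3Q_3^\top\cdots\times_KQ_K^\top$.
3. Output $\hat{\mathcal W}=\mathsf S_\tau(\mathcal Y')\times_3Q_3\cdots\times_KQ_K$.

**Theorem 2.** *Let $\ell\ge0$ be convex, $L$-smooth and $(\mu,M,\nu)$-conditioned. For any $\mathcal W$ and $t\ge1$, put*

$$F=f(\mathcal W)+\frac{2L\kappa(\mathcal W)^2}{t},\qquad \bar F=F+\frac{2\nu F^2}{\lambda^2}.$$

*Then*

$$f(\hat{\mathcal W})\le(6\rho+4K\chi)\,\bar F+2M\,\mathrm{tail}_r(\mathcal W)^2 .\tag{12}$$

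*If $r\ge d_3$, then $f(\hat{\mathcal W})\le6\rho\bar F$. If step 1 instead returns an exact minimizer of $\ell+\lambda\|\cdot\|_S$, the same bounds hold with $F=f(\mathcal W)$.*

Note that $(AB^2)^{1/3}=\sqrt{a_r}\,(B/A)^{1/6}\le a_r^{2/3}$. For $r\ge d_3$ and bounded $\chi$, the factor $6\rho$ is therefore $O(\alpha^{-2/3})$ in every format, and $O(\alpha^{-1/2})$ when $A=B$. In Example 2, $\bar F\le13F$ whenever $R\lambda^2\ge F$.

**Corollary 1.** *Let all $d_k=d$, and let $\ell\ge0$ be $L$-smooth and $m$-strongly convex. Take $|S|=\lfloor K/2\rfloor$. Put $c_K=(K-2)/4$ for even $K$, and $c_K=(3K-5)/12$ for odd $K$.*

*(i) With $r=d$, for all $\mathcal W$,*

$$f(\hat{\mathcal W})\le12\sqrt{L/m}\;d^{c_K}\left(f(\mathcal W)+\frac{2L\kappa(\mathcal W)^2}{t}\right).$$

*(ii) With any prescribed $r\le d$, for all $\mathcal W$ of multilinear rank at most $r$,*

$$f(\hat{\mathcal W})\le\left(12\sqrt{L/m}\;r^{c_K}+16KL/m\right)\left(f(\mathcal W)+\frac{2L\kappa(\mathcal W)^2}{t}\right).$$

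*(iii) If $\ell(\mathcal W)=\|\mathcal W-\mathcal Y_0\|_{\mathsf F}^2$, then one shrinkage suffices:*

$$f\big(\mathsf S_{\lambda(1/2+d^{c_K})}(\mathcal Y_0)\big)\le12\,d^{c_K}\min f .$$

Part (i) improves both terms of (2). For even $K$ and bounded $L/m$, the factor $\alpha^{-1}$ becomes $O(\alpha^{-1/2})$. The coefficient $\alpha^{-2}$ of $L\kappa(\mathcal W)^2/t$ also becomes $O(\alpha^{-1/2})$.

## 5 Comparison with alternative approaches

Theorem 2 has to use the structure of the atoms. For a general gauge, no deterministic method confined to the oracle can improve the order of the factor in (2), even for least squares.

**Example 3** (Oracle access alone). *Work in $\mathbb R^{n+1}$ with coordinates $0,\dots,n$. Fix any ratio $\theta\in(0,1]$, and let $\ell(\mathbf w)=\|\mathbf w-\mathbf e_0/2\|_2^2$ and $\lambda=\theta$. For $\xi\in\{\pm1\}^n$, put $\mathbf a=(1/2,\ \xi/(2n))$. The gauge generated by $\pm\mathbf a$ and the vectors $\pm\theta\mathbf e_i$ is*

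$$\kappa_\xi(\mathbf w)=\min_c\big\{|c|+\|\mathbf w-c\mathbf a\|_1/\theta\big\}.$$

*Since $\|\mathbf a\|_1=1$, returning the best of the vectors $\pm\theta\mathbf e_i$ is a $\theta$-approximate oracle for every $\xi$. A deterministic method that sees the gauge only through this oracle outputs the same $\mathbf w$ for all $\xi$.*

*Choose $\xi$ with $\xi_iw_i\le0$ for all $i\ge1$. Then $\|\mathbf w-c\mathbf a\|_1\ge w_0$ for every $c$. For $c<0$ this is clear from coordinate $0$, and for $c\ge0$ the norm is at least $|w_0-c/2|+c/2$. Hence $f(\mathbf w)\ge(w_0-\frac12)^2+w_0\ge\frac14$, while $f(\mathbf a)\le\theta+\frac1{4n}$. The ratio is at least $1/(4\theta+1/n)$.*

Regularizing with a square unfolding was proposed by Mu et al. [11] to reduce the sample size in tensor recovery. The next example shows that this relaxation alone does not give Theorem 2. It also shows that the exponent in Corollary 1(iii) is the best possible for spectral filters of that unfolding.

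**Example 4** (Filters of one square unfolding). *Fix $K=2p$, and let $d$ be large and even. Let $\mathbf z$ be a unit tensor of order $p$, supported on indices larger than $d/2$, with $\|\mathbf z\|_{\rm sp}\le C_pd^{-(p-1)/2}$. A normalized Gaussian tensor has this property with high probability [18]. Take $\ell(\mathcal W)=\|\mathcal W-\mathcal Y_0\|_{\mathsf F}^2$.*

*First let $\mathcal Y_0=\mathbf z\otimes\mathbf z$ and $\lambda=1$. By duality, $\kappa(\mathcal Y_0)\ge\|\mathbf z\|_{\rm sp}^{-2}\ge C_p^{-2}d^{p-1}$. The unfolded problem is solved by $\mathcal Y_0/2$, whose true objective is at least of order $d^{(K-2)/2}$, although $f(0)=1$.*

*Next let $R=\lceil d^{(K-2)/4}\rceil$ and $\lambda=1/R$. Let $\mathbf x_1,\dots,\mathbf x_R$ be distinct standard basis tensors of order $p$ with all indices at most $d/2$. Put*

$$\mathcal W=\sum_j\mathbf x_j\otimes\mathbf x_j,\qquad \mathcal Y_0=\mathcal W+\mathbf z\otimes\mathbf z.$$

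*Then $f(\mathcal W)\le2$. All nonzero singular values of the square unfolding of $\mathcal Y_0$ equal one, so applying any scalar function to them returns $c\mathcal Y_0$ for some $c$. Testing against $\mathbf z\otimes\mathbf z$ again gives $\kappa(\mathcal Y_0)\ge C_p^{-2}d^{p-1}$. Therefore*

$$f(c\mathcal Y_0)\ge(1-c)^2R+|c|\,C_p^{-2}d^{p-1}/R\ge\min\left\{\frac R4,\ \frac{d^{p-1}}{2C_p^2R}\right\},$$

*which is of order $d^{(K-2)/4}$.*

## 6 Conclusion

The ratio of the spectral norm oracle need not be the approximation factor of the learning problem. Smoothness alone gives a factor free of the dimensions. With well-conditioned curvature as well, the worst-case factor drops to $O(\alpha^{-2/3})$, and to $O(\alpha^{-1/2})$ for balanced unfoldings.

Theorem 2 has two limitations. It does not cover completion from an arbitrary set of entries, for which (10) can fail; Theorem 1 does apply there. It also provides no rank-one decomposition certifying its bound. We leave open whether odd orders admit the exponent $(K-2)/4$ at a similar cost, and whether combining several unfoldings lowers the exponent further.

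## A Proofs omitted in Section 4

### A.1 Lemma 2 and Theorem 1

*Proof of Lemma 2.* Write $\Phi_t=\ell(\mathcal W_t)+\lambda\omega_t$ and $\beta_t=\langle\mathcal Z_t,\mathcal G_t\rangle$. The feasible set in step 2 is a cone, so $u\mapsto\ell(u\mathcal W_t)+\lambda u\omega_t$ is minimized over $u\ge0$ at $u=1$. Differentiating gives $\langle\mathcal G_t,\mathcal W_t\rangle=\lambda\omega_t$, which also holds for $t=0$. Thus

$$\begin{aligned}
\Phi_t&=\ell(\mathcal W_t)+\langle\mathcal G_t,\mathcal W_t\rangle\\
&\le\ell(\mathcal W)+\langle\mathcal G_t,\mathcal W\rangle&&(\text{convexity})\\
&\le\ell(\mathcal W)+as\beta_t+\epsilon s\|\mathcal G_t\|_{\mathsf F}&&(\text{duality and the oracle})\\
&\le\ell(\mathcal W)+as\beta_t+\epsilon s\sqrt{2L\Phi_t}&&(\text{inequality (5)}).
\end{aligned}$$

If $\epsilon>0$, bound the last term by $\Phi_t/2+L\epsilon^2s^2$ and rearrange. In both cases,

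$$\delta_t:=\Phi_t-c\left(\ell(\mathcal W)+\lambda as+L\epsilon^2s^2\right)\le c\,as(\beta_t-\lambda).\tag{13}$$

Now compare step 2 with the choice $p=1$, $q=(\beta_t-\lambda)_+/L$. Since $\|\mathcal Z_t\|_{\mathsf F}\le1$, inequality (4) gives

$$\Phi_{t+1}\le\Phi_t-\frac{(\beta_t-\lambda)_+^2}{2L}.\tag{14}$$

If $\delta_t\le0$ there is nothing to prove. Otherwise $s>0$ by (13), and $\delta_0\ge\cdots\ge\delta_t>0$ by (14). With $D=2Lc^2a^2s^2$, these two inequalities give $\delta_{j+1}\le\delta_j-\delta_j^2/D$ for $j<t$. Hence $1/\delta_{j+1}\ge1/\delta_j+1/D$, and summing over $j$ yields $\delta_t\le D/t$. □

*Proof of Theorem 1.* Each iteration adds one atom, and $f(\mathcal W_t)\le\Phi_t$. By Lemma 1, we may apply Lemma 2 with $a=a_r$ and $\epsilon^2=(K-2)/r$, which proves (6). We may also apply it with $a=1/\alpha$ and $\epsilon=0$, which proves (7).

For (8), take $r=\lfloor\gamma^{2/K}\rfloor$. Then

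$$1\le a_r\le\gamma^{1-2/K},\qquad \frac1r\le2\gamma^{-2/K},\qquad r^{K-1}\le\gamma^2\le t .$$

In particular $a_r^2/t\le1/r$. The first two terms of (6) are at most $2\gamma^{1-2/K}f(\mathcal W)$. The last term is at most $\gamma f(\mathcal W)(2K+4)/r\le(4K+8)\gamma^{1-2/K}f(\mathcal W)$. □

### A.2 Lemma 3

*Proof.* Identify each tensor with its $S$-unfolding, and write $W$ and $Y$ for the two matrices.

A vector $\mathbf x$ indexed by the rows is a tensor on the modes in $S$. It has $A^2$ fibers along whichever of the modes $1,2$ belongs to $S$. By Cauchy–Schwarz, it is a combination of unit rank-one tensors of total weight at most $A\|\mathbf x\|_2$. The same holds for a vector indexed by the columns, with $B$ in place of $A$.

Take an optimal atomic decomposition $W=\sum_jc_j\mathbf x_j\mathbf y_j^\top$, so that $\sum_jc_j=\kappa(W)$. Left multiplication by a square matrix $T$ leaves every $\mathbf y_j$ a rank-one tensor, so only the vectors $T\mathbf x_j$ need to be decomposed again. The same applies on the right. For a general matrix $X$, we decompose both singular vectors in each term of its SVD. This gives

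$$\kappa(TW)\le A\|T\|_2\,\kappa(W),\qquad \kappa(WT)\le B\|T\|_2\,\kappa(W),\qquad \kappa(X)\le AB\|X\|_* .\tag{15}$$

Let $Y=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$ be an SVD, and define

$$\Gamma=\sum_{\sigma_i>\tau}\frac{\sigma_i-\tau}{\sigma_i^2}\,\mathbf v_i\mathbf u_i^\top .$$

Then $\mathsf S_\tau(Y)=Y\Gamma Y$ and $\|Y\Gamma\|_2\le1$. Since $(\sigma-\tau)_+\le\sigma^2/(4\tau)$, we also have $\|\Gamma\|_2\le1/(4\tau)$.

Put $E=Y-W$. For any $\eta>0$, split it as $E=E_1+E_2$ with $E_2=\mathsf S_\eta(E)$. Then

$$\|E_1\|_2\le\eta,\qquad \|E_1\|_{\mathsf F}\le e,\qquad \|E_2\|_*\le\frac{e^2}{4\eta}.$$

Substitute $W+E_2+E_1$ for the right-hand copy of $Y$ in $Y\Gamma Y$. In the resulting term $Y\Gamma E_1$, substitute $W+E$ for $Y$. We obtain

$$\mathsf S_\tau(Y)=(Y\Gamma)W+(Y\Gamma)E_2+W(\Gamma E_1)+E\Gamma E_1 .$$

By (15), the four terms satisfy

$$\begin{aligned}
\kappa\big((Y\Gamma)W\big)&\le A\,\kappa(W),\\
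\kappa\big((Y\Gamma)E_2\big)&\le AB\|E_2\|_*\le \frac{AB\,e^2}{4\eta},\\
\kappa\big(W(\Gamma E_1)\big)&\le B\|\Gamma\|_2\|E_1\|_2\,\kappa(W)\le \frac{B\eta\,\kappa(W)}{4\tau},\\
\kappa(E\Gamma E_1)&\le AB\|E\|_{\mathsf F}\|\Gamma\|_2\|E_1\|_{\mathsf F}\le \frac{AB\,e^2}{4\tau}.
\end{aligned}$$

The infimum over $\eta>0$ of the sum of the second and third bounds is $\frac{Be}{2}\sqrt{A\kappa(W)/\tau}$. This proves (9). □

### A.3 Theorem 2 and Corollary 1

*Proof of Theorem 2.* The oracle in step 1 is exact. Lemma 2 with $a=1$ and $\epsilon=0$, together with (3), gives

$$\ell(\mathcal Y)+\lambda\|\mathcal Y\|_S\le F.\tag{16}$$

An exact minimizer satisfies (16) with $F=f(\mathcal W)$. Besides $f(\mathcal W)\le F$, this is all that we use about step 1.

Let $e=\|\mathcal Y-\mathcal W\|_{\mathsf F}$. Since $\|\mathcal Y-\mathcal W\|_S\le2F/\lambda$, condition (10) gives

$$\mu e^2\le2F+4\nu F^2/\lambda^2=2\bar F.\tag{17}$$

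We first bound the regularizer. Let $\mathcal W'=\mathcal W\times_3Q_3^\top\cdots\times_KQ_K^\top$. Then $\lambda\kappa(\mathcal W')\le\bar F$ and $\|\mathcal Y'-\mathcal W'\|_{\mathsf F}\le e$. Moreover, (17) gives $\lambda e^2/\tau=Me^2/\rho\le2\chi\bar F/\rho$.

Since $\chi\ge1$ and $1\le A\le B$, the choice of $\rho$ ensures

$$1\le A\le\rho,\qquad \chi AB\le\rho^2,\qquad \chi AB^2\le\rho^3 .$$

Consequently,

$$\begin{aligned}
\lambda\kappa(\hat{\mathcal W})&\le\lambda\kappa(\mathsf S_\tau(\mathcal Y'))&&(\|Q_k\|_2=1)\\
&\le\left(A+\frac12\sqrt{\frac{2\chi AB^2}{\rho}}+\frac{\chi AB}{2\rho}\right)\bar F&&(\text{Lemma 3 for }\mathcal Y',\mathcal W')\\
&\le\left(1+\tfrac1{\sqrt2}+\tfrac12\right)\rho\bar F\le3\rho\bar F&&(\text{choice of }\rho).
\end{aligned}$$

We next bound the loss. Let $P_k$ be mode-$k$ multiplication by $Q_kQ_k^\top$, and let $P=P_3\cdots P_K$. The output lies in the range of the orthogonal projection $P$. Shrinkage moves a singular value $\sigma$ by $\min\{\sigma,\tau\}\le\sqrt{\sigma\tau}$. Hence

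$$\|\hat{\mathcal W}-\mathcal Y\|_{\mathsf F}^2=\|\mathcal Y-P\mathcal Y\|_{\mathsf F}^2+\|\mathsf S_\tau(\mathcal Y')-\mathcal Y'\|_{\mathsf F}^2\le\|\mathcal Y-P\mathcal Y\|_{\mathsf F}^2+\tau\|\mathcal Y\|_S .$$

Also $\|\hat{\mathcal W}\|_S\le\|\mathcal Y\|_S$, so $\|\hat{\mathcal W}-\mathcal Y\|_S\le2F/\lambda$. Conditions (11) and (16), with $M\tau/\lambda=\rho$, now give

$$\ell(\hat{\mathcal W})\le2F+\frac{4\nu F^2}{\lambda^2}+\rho F+M\|\mathcal Y-P\mathcal Y\|_{\mathsf F}^2\le3\rho\bar F+M\|\mathcal Y-P\mathcal Y\|_{\mathsf F}^2 .$$

If $r\ge d_3$, then $P$ is the identity, and adding the two bounds gives $f(\hat{\mathcal W})\le6\rho\bar F$.

In general, the $P_k$ are commuting orthogonal projections, so $\|\mathcal Y-P\mathcal Y\|_{\mathsf F}^2\le\sum_{k\ge3}\|\mathcal Y-P_k\mathcal Y\|_{\mathsf F}^2$. Here $\|\mathcal Y-P_k\mathcal Y\|_{\mathsf F}$ is the distance from $\mathcal Y_{(k)}$ to the matrices of rank at most $r$. It exceeds the corresponding distance for $\mathcal W_{(k)}$ by at most $e$. Using (17),

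$$M\|\mathcal Y-P\mathcal Y\|_{\mathsf F}^2\le2(K-2)Me^2+2M\,\mathrm{tail}_r(\mathcal W)^2\le4K\chi\bar F+2M\,\mathrm{tail}_r(\mathcal W)^2 .$$

This proves (12). □

*Proof of Corollary 1.* By Example 1, we may take $M=L$, $\chi=4L/m$ and $\nu=0$.

For even $K$ we have $A=B=r^{(K-2)/4}$. For odd $K$ we have $A=r^{(K-3)/4}$ and $B=r^{(K-1)/4}$. In both cases $\rho=2\sqrt{L/m}\,r^{c_K}$, and parts (i) and (ii) follow from Theorem 2.

In part (iii), $L=m=2$, so $\tau=\lambda d^{c_K}$ for $r=d$. The exact minimizer in step 1 is $\mathsf S_{\lambda/2}(\mathcal Y_0)$ [3]. Step 2 is an orthogonal change of basis, which commutes with shrinkage. Finally, $\mathsf S_\tau\circ\mathsf S_{\lambda/2}=\mathsf S_{\tau+\lambda/2}$. □

## B Computational cost

Let $N=\prod_kd_k$. Beyond the slice computations of [5], the oracle of Section 3 forms and diagonalizes $K-2$ Gram matrices and rotates the gradient. This adds $O(N\sum_{k\ge3}d_k)$ operations per iteration.

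In GCG with shrinkage, each iteration needs one gradient, one top singular pair of a matrix with $N$ entries, and a two-variable line search. Steps 2 and 3 are performed once and take $K-1$ singular value decompositions; step 2 can be omitted when $r\ge d_3$. For even $K$, the estimator in Corollary 1(iii) is a single SVD of a $\sqrt N\times\sqrt N$ matrix.

## References

[1] F. Bach. Convex relaxations of structured matrix factorizations. arXiv:1309.3117, 2013.

[2] M. Bernasconi and G. Malavolta. Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability. arXiv:2610.03637, 2026.

[3] J.-F. Cai, E. Candès and Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM J. Optim.*, 2010.

[4] E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.

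[5] H. Cheng, Y. Yu, X. Zhang, E. Xing and D. Schuurmans. Scalable and sound low-rank tensor learning. *AISTATS*, 2016.

[6] L. De Lathauwer, B. De Moor and J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 2000.

[7] W. Fernandez de la Vega, M. Karpinski, R. Kannan and S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. *STOC*, 2005.

[8] S. Friedland and L.-H. Lim. Nuclear norm of higher-order tensors. *Math. Comp.*, 2018.

[10] M. Ghosh. Random harmonics and LP integrality gaps for polynomial optimization on the sphere. arXiv:2611.08836, 2026.

[11] C. Mu, B. Huang, J. Wright and D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. *ICML*, 2014.

[12] S. He, H. Hu, B. Jiang and Z. Li. Approximating tensor norms via sphere covering: bridging the gap between primal and dual. arXiv:2302.14219, 2023.

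[13] C. Hillar and L.-H. Lim. Most tensor problems are NP-hard. *J. ACM*, 2013.

[14] S. Hu. Relations of the nuclear norm of a tensor and its matrix flattenings. *Linear Algebra Appl.*, 2015.

[15] S. Negahban and M. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.*, 2011.

[16] A. M.-C. So. Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. *Math. Program.*, 2011.

[17] V. Temlyakov. Greedy approximation in convex optimization. *Constr. Approx.*, 2015.

[18] R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.

[19] Y. Yu, X. Zhang and D. Schuurmans. Generalized conditional gradient for sparse estimation. *JMLR*, 2017.

[20] X. Zhang, Y. Yu and D. Schuurmans. Accelerated training for matrix-norm regularization: a boosting approach. *NIPS*, 2012.
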